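# The Price of Instance Optimality in Randomized Gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal gossip algorithm of Boyd, Ghosh, Prabhakar, and Shah is optimal for the worst initial vector. We determine how far this guarantee can be extended to each initial vector separately. The benchmark is any schedule of pairwise averages, chosen with knowledge of the data, in which each node initiates at most $T\ge1$ calls in expectation. Error is relative and root-mean-square. Against this benchmark, their algorithm can need time $\Omega(n^2)$ on $n$ nodes when $T=1$.**

**We show that every connected graph has one time-invariant asynchronous gossip algorithm that comes within an additive $\eta$ of the error of every such schedule, on every initial vector, in time $O(\eta^{-2}(T+\sqrt{nT}))$. At fixed accuracy, it therefore loses only a constant factor when $T\ge n$. For each $T$ between a constant and $n$, we construct a graph on which every data-independent schedule needs time $\Omega(\sqrt{nT})$.**

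**If no node of the benchmark receives more than $bT$ calls in expectation, where $1\le b\le\sqrt n$, the worst-case loss at fixed accuracy is a factor $\Theta(b\log n/\log(1+b))$.**

***Index Terms*—Competitive analysis, distributed averaging, gossip, lower bounds, random partitions.**

## I. Introduction

Sensor and peer-to-peer networks often compute averages by gossip: a node calls a random neighbor, and both replace their values by the mean. The calling probabilities are fixed before any measurement is taken. Boyd, Ghosh, Prabhakar, and Shah [1] showed that the probabilities that are best for the worst measurements solve a semidefinite program (SDP).

The measurements at hand may be much easier than the worst ones. Consider a ring of $n/2$ sensors on the floor of a hall and a second ring on the ceiling, with each sensor linked to the one above or below it. Suppose that the floor is uniformly cold and the ceiling uniformly warm. One exchange on each vertical link computes the average exactly. The SDP, however, spends almost all of its probability within the rings, and its algorithm needs time of order $n^2$ to halve the error.

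This raises the question of whether one set of probabilities can be nearly best for every initial vector at once. We find the order of the smallest loss that can be guaranteed on all graphs.

### A. Problem Formulation and Definitions

Let $G=(V,E)$ be connected, with $n\ge2$ nodes. For a nonconstant initial vector $x$, let $y=x-x_{\rm ave}\mathbf 1$. Put $a_{ij}=e_i-e_j$. For a nonnegative matrix $N$ and a vector $v$, define
$$L(N)=\sum_{i,j}N_{ij}\,a_{ij}a_{ij}^\top,\qquad \mathcal E(v)=\sum_i\max_{j:\{i,j\}\in E}(v_i-v_j)^2 .$$

- **Schedules**: A *call* from $i$ to a neighbor $j$ replaces both values by their mean. A *schedule* $S$ is a random finite sequence of calls. Let $N_{ij}$ be its expected number of calls from $i$ to $j$. The schedule has *duration* $T$ if all row sums of $N$ are at most $T$. It has *load* $b$ if, in addition, all column sums are at most $bT$.

- **Algorithm $\mathcal A(P)$**: Let $\mathcal P$ be the set of stochastic matrices whose off-diagonal entries are supported on $E$. In the asynchronous algorithm of [1], node $i$ calls $j$ at the times of a Poisson process of rate $P_{ij}$, independently over pairs. Diagonal entries represent idling. Running this algorithm for absolute time $t$ gives a schedule $\mathcal A_t(P)$ of duration $t$.

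- **Quantity of interest**: If $S$ transforms $y$ into $y_S$, its error is
$$\operatorname{err}(S,x)=\big(\mathbb E\|y_S\|^2\big)^{1/2}/\|y\|.$$

A benchmark schedule is chosen after $x$. It may therefore be any asynchronous rule run for time $T$, even one that sees all values and all future clock ticks. Any $T$ synchronous rounds of averaging along matchings form a schedule of duration $T$ and load 1.

### B. Previous Results

The matrix $W$ of [1] equals $I-L(P)/2n$. Theorem 3 of [1] shows that the spectral gap of $L(P)$ determines the worst-case averaging time, and the SDP of [1] maximizes this gap.

The closest work on data-dependent schedules is that of Üstebay *et al.* [2], in which a node calls the neighbor whose value differs most from its own. They express the worst-case one-step rate through $\mathcal E$, and bound its gain over randomized gossip by the maximum degree $d_{\max}$. The Poincaré constant of $\mathcal E$ is the parameter $\lambda_\infty$ of Bobkov, Houdré, and Tetali [3]. Louis, Raghavendra, and Vempala [4] approximate it by an SDP within a factor $O(\log d_{\max})$. These results compare worst cases with worst cases.

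Berthier, Bach, and Gaillard [5] give rates for a fixed algorithm that depend on the initial vector. Their method, with an edge-by-edge comparison, shows that calling a uniform neighbor (the *natural* algorithm) loses at most a factor $O(d_{\max})$ on each vector at fixed accuracy. This factor can be of order $n$. We know of no published guarantee with a sublinear factor on all graphs.

The question resembles oblivious routing, where the loss is logarithmic with edge capacities [6] and can be polynomial with node capacities [7]. We do not use those results. The techniques we borrow are credited where they appear.

### C. Our Results

Neither standard algorithm is close to optimal on every vector.

*Proposition 1:* For even $n\ge6$, each of the following occurs on some $n$-node graph, for an initial vector that one synchronous round averages exactly.

a) Every optimal solution of the SDP of [1] has error at least $1/2$ until time $n^2/(32\pi^2)$.

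b) The natural algorithm has error at least $1/2$ until time $n/16$.

Our main result is the following pair of bounds.

*Theorem 1:* There is an absolute constant $C$ such that every connected graph has a matrix $P\in\mathcal P$ with the following property. For every nonconstant $x$, every schedule $S$ of duration $T\ge1$, and every $t>0$,
$$\operatorname{err}(\mathcal A_t(P),x)\le\operatorname{err}(S,x)+\sqrt{\frac{C\,(T+\sqrt{nT})}{t}}.\tag{1}$$
Given $G$, such a $P$ can be found with high probability in polynomial time, using real arithmetic.

*Theorem 2:* Let $0<\epsilon\le1/4$ and $3/\epsilon^2\le T\le n$. There is a connected graph on at most $n$ nodes with the following property. For every schedule $S$ of duration $\epsilon\sqrt{nT}/40$, there are $x$ and $Q\in\mathcal P$ such that
$$\operatorname{err}(S,x)\ge\tfrac12,\qquad \operatorname{err}(\mathcal A_T(Q),x)\le\epsilon .$$

In particular, suppose that we want error $1/2$ on every vector that some schedule of duration $T$ brings to error $1/4$. For $48\le T\le n$, the time required on the worst graph is $\Theta(\sqrt{nT})$. The upper bound uses one time-invariant algorithm for all $T$. The lower bound applies to every data-independent schedule, and its benchmark is itself of the form $\mathcal A(Q)$.

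The polynomial loss comes from benchmarks in which a node receives many calls. The next theorem quantifies this. Let
$$\Lambda(n,b)=\frac{b\ln n}{\ln(1+b)}.$$

*Theorem 3:*

a) Every connected graph has a matrix $P\in\mathcal P$ such that, for all nonconstant $x$, all $b\ge1$, all schedules $S$ of duration $T$ and load $b$, and all $t>0$,
$$\operatorname{err}(\mathcal A_t(P),x)\le\operatorname{err}(S,x)+\sqrt{(T+4)\Lambda(n,b)/t}.$$

b) Let $n\ge4$ and $1\le b\le\sqrt n$. There is a connected graph on at most $n$ nodes with the following property. For every schedule $S$ of duration $\Lambda(n,b)/72$, there are $x$ and $Q\in\mathcal P$ such that $\operatorname{err}(S,x)\ge1/2$, while $\mathcal A_T(Q)$ has load $b$ and error at most $\sqrt{3/T}$ on $x$ for every $T>0$.

Only the benchmark is subject to the load restriction. Part b) matches part a) for constant $T$.

Section II reduces the upper bounds to inequalities between quadratic forms. Section III proves Theorem 1, and Section IV proves Theorem 3 a). Section V contains the lower bounds, and Section VI gives applications.

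## II. Bounds on Moments

### A. The First Moment

The first lemma is a familiar Cauchy–Schwarz argument for products of projections; compare [8].

*Lemma 1:* Let $S$ have call matrix $N$, and let $z=y-\mathbb E y_S$. For every $v$,
$$(v^\top z)^2\le\tfrac12\,v^\top L(N)v\,\|y\|^2.\tag{2}$$
Consequently,
$$\operatorname{err}(S,x)\ge1-\sqrt{\frac{y^\top L(N)y}{2\|y\|^2}}.\tag{3}$$

*Proof:* A call with $a=a_{ij}$ subtracts $(a^\top y')a/2$ from the current vector $y'$. It lowers $\|y'\|^2$ by $(a^\top y')^2/2$, and these decrements sum to at most $\|y\|^2$. Summing over calls,
$$|v^\top z|=\Big|\mathbb E\sum\tfrac12(a^\top v)(a^\top y')\Big|\le\Big(\mathbb E\sum\tfrac12(a^\top v)^2\Big)^{1/2}\|y\|,$$
which is (2). For (3), take $v=y$ and use $\operatorname{err}(S,x)\ge y^\top\mathbb Ey_S/\|y\|^2$. □

### B. The Second Moment

The next lemma is a continuous-time form of a special case of [5, Theorem 1]. We write $L^+$ for the pseudoinverse.

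*Lemma 2:* Suppose that $L=L(P)$ has kernel spanned by $\mathbf 1$, and that $a_{ij}^\top L^+a_{ij}\le\rho$ whenever $P_{ij}>0$. If $\mathcal A(P)$ starts from $z\perp\mathbf 1$, then
$$\mathbb E\|z(t)\|^2\le\frac{z^\top L^+z+\rho\|z\|^2/2}{t}.$$

*Proof:* Let $U(z)$ denote the numerator. A call with $a=a_{ij}$ changes $U$ by
$$-(a^\top z)(a^\top L^+z)+\tfrac14(a^\top z)^2(a^\top L^+a-\rho)\le-z^\top aa^\top L^+z.$$
Summing with the rates $P_{ij}$ gives $\frac{d}{dt}\mathbb EU(z(t))\le-\mathbb E\|z(t)\|^2$. The claim follows by integration, because $U\ge0$ and $\|z(t)\|$ is nonincreasing. □

*Lemma 3:* Let $z$ be as in Lemma 1, and let $L=L(P)$. Suppose that, for all $v$ and all edges $\{i,j\}$,
$$(v^\top z)^2\le K\|y\|^2\,v^\top Lv,\qquad (v_i-v_j)^2\le\rho\,v^\top Lv.$$
Then $\operatorname{err}(\mathcal A_t(P),x)\le\operatorname{err}(S,x)+\sqrt{(K+2\rho)/t}$.

*Proof:* Since $G$ is connected, the second hypothesis shows that $\mathbf 1$ spans the kernel of $L$. Taking $v=L^+z$ and $v=L^+a_{ij}$ gives $z^\top L^+z\le K\|y\|^2$ and $a_{ij}^\top L^+a_{ij}\le\rho$.

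Write $y=z+\mathbb Ey_S$. Each realization of $\mathcal A_t(P)$ is a linear contraction, so the image of $\mathbb Ey_S$ has norm at most $\operatorname{err}(S,x)\|y\|$. Apply Lemma 2 to $z$, noting that $\|z\|\le2\|y\|$, and use the triangle inequality in $L^2$. □

## III. One Algorithm for All Initial Vectors

A schedule of duration $T$ satisfies $v^\top L(N)v\le T\mathcal E(v)$. It would thus suffice to bound $\mathcal E(v)$ by a multiple of $v^\top L(P)v$. Already on the complete graph, however, that multiple must be of order $n$. We therefore allow $v$ to be perturbed first. Define
$$\Psi(v)=\sup_{k\in\{1,2,4,\dots\}}\ \min_u\Big\{\frac{\mathcal E(u)}k+\frac kn\|u-v\|^2\Big\}.$$

*Theorem 4:* Let $C_0=35000$. Every connected graph has a matrix $P\in\mathcal P$ such that $\Psi(v)\le C_0\,v^\top L(P)v$ for all $v$.

### A. Duality

As in work on fastest mixing chains [9], [10], the dual objects are embeddings. An *embedding* $f$ is a list of linearly independent vectors $f_1,\dots,f_n\in\mathbb R^n$. Let $X$ be its Gram matrix, and put
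$$d_{ij}=\|f_i-f_j\|,\qquad r_i=\max_{j:\{i,j\}\in E}d_{ij},\qquad\mathcal E(f)=\sum_ir_i^2 .$$
The *cost* of a symmetric matrix $A$ is $\operatorname{Tr}(AX)$. Thus $a_{ij}a_{ij}^\top$ costs $d_{ij}^2$. The largest cost of $L(P)$ over $P\in\mathcal P$ is $\mathcal E(f)$, attained when each node calls a farthest neighbor. We say that $A$ *dominates* a function $\Phi$ if $v^\top Av\ge\Phi(v)$ for all $v$.

*Lemma 4:* Let $\Phi\ge0$ and $\alpha>0$. Suppose that for every embedding $f$, some matrix of cost at most $\alpha\mathcal E(f)$ dominates $\Phi$. Then $\alpha L(P)$ dominates $\Phi$ for some $P\in\mathcal P$.

*Proof:* The set $\mathcal D$ of dominating matrices is nonempty, closed, and convex. If it misses the compact convex set $\{\alpha L(P):P\in\mathcal P\}$, then some symmetric $X$ satisfies
$$\inf_{A\in\mathcal D}\operatorname{Tr}(AX)>\alpha\max_{P\in\mathcal P}\operatorname{Tr}(L(P)X).$$
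Adding a positive semidefinite matrix preserves membership in $\mathcal D$, so $X\succeq0$. All members of $\mathcal D$ are positive semidefinite, so the strict inequality survives adding a small positive multiple of $I$ to $X$. Then $X$ is the Gram matrix of an embedding, contrary to the hypothesis. □

### B. Smoothing by Random Shifts

We prove Theorem 4 by constructing a dominating matrix for a given embedding. We cluster the nodes by random shifts, as in Miller, Peng, and Xu [11]. We then average over the clustering, an idea used for Lipschitz extension by Lee and Naor [12]. Our shifts have an inverse-square tail with a node-dependent scale, which is what avoids logarithmic losses.

*Proof of Theorem 4:* Fix an embedding and a value of $k$. Let $\xi_h$, $h\in V$, be independent positive random variables with
$$\Pr(\xi_h>\tau)=F_h(\tau)=\min\Big\{1,\frac{r_h^2}{k\tau^2}\Big\},\qquad\tau>0.$$
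Call $\xi_h-d_{ih}$ the *score* of $h$ at $i$. Let $\pi(i)$ be the node with the largest score at $i$, which is almost surely unique. Given $v$, set
$$u_i=\mathbb E\,v_{\pi(i)}.$$

*1) Bounding the perturbation:* The score of $i$ at $i$ is positive, so $\pi(i)=h\ne i$ requires $\xi_h>d_{ih}$. By Jensen's inequality,
$$\|u-v\|^2\le\frac1k\,v^\top Dv,\qquad D=\sum_i\sum_{h\ne i}\frac{r_h^2}{d_{ih}^2}\,a_{ih}a_{ih}^\top.\tag{4}$$
The matrix $D$ does not depend on $k$, and it costs at most $n\mathcal E(f)$.

*2) Comparing neighbors:* Fix $i$ and $\ell\in\{r_i,r_i/2,r_i/4,\dots\}$. Let $J$ be the set of neighbors $j$ of $i$ with $\ell/2<d_{ij}\le\ell$. We consider only those $\ell$ for which $J$ is nonempty. For $h\ne i$, put
$$\tau_h=d_{ih}+\max_{h'\ne h}(\xi_{h'}-d_{ih'}).$$
This threshold is independent of $\xi_h$, and taking $h'=i$ shows that $\tau_h>d_{ih}$. Almost surely, $\pi(i)=h$ exactly when $\xi_h>\tau_h$.

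For $j\in J$, the corresponding threshold at $j$ differs from $\tau_h$ by at most $2\ell$. Hence
$$\Delta_h^j:=\big|1_{\{\pi(i)=h\}}-1_{\{\pi(j)=h\}}\big|\le1_{\{|\xi_h-\tau_h|\le2\ell\}}.$$
Define
$$w_h=\Pr(\tau_h\ge4\ell,\ |\xi_h-\tau_h|\le2\ell),\qquad w_h^j=\Pr(\tau_h<4\ell,\ \Delta_h^j=1).$$
Since $u_i-u_j=\sum_{h\ne i}\big(\Pr(\pi(i)=h)-\Pr(\pi(j)=h)\big)(v_h-v_i)$, we obtain
$$|u_i-u_j|\le\sum_{h\ne i}(w_h+w_h^j)\,|v_h-v_i|.\tag{5}$$
The weights $w_h$ are shared by all $j\in J$, so we will pay for them only once.

*3) Large thresholds:* The function $\tau^2F_h(\tau)$ is nondecreasing. For $\tau\ge4\ell$ and $\sigma=2\ell/\tau\le1/2$, it follows that
$$F_h(\tau-2\ell)-F_h(\tau+2\ell)\le\big[(1-\sigma)^{-2}-(1+\sigma)^{-2}\big]F_h(\tau)\le\frac{16\ell}{\tau}F_h(\tau).$$
Condition on $\tau_h$ and use $d_{ih}<\tau_h$. This gives
$$\sum_{h\ne i}w_hd_{ih}\le16\ell\sum_{h\ne i}\mathbb EF_h(\tau_h)=16\ell\sum_{h\ne i}\Pr(\pi(i)=h)\le16\ell.\tag{6}$$

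*4) Small thresholds:* Suppose that $\tau_h<4\ell$ and $\Delta_h^j=1$. Then $d_{ih}<4\ell$ and $\xi_h<6\ell$, and every node other than $h$ has score below $4\ell$ at $i$. All scores at $i$ are thus below $6\ell$, so $\xi_{j'}<7\ell$ for every $j'\in J$.

Each $j'\in J$ has $r_{j'}>\ell/2$, and therefore $F_{j'}(7\ell)\ge1/(196k)$. Also, at most two nodes $h$ have $\Delta_h^j=1$. By independence of the shifts,
$$\sum_{h\ne i}w_h^jd_{ih}\le8\ell\,e^{-|J|/(196k)}.\tag{7}$$

*5) The dominating matrix:* For nonnegative weights $g=(g_h)_{h\ne i}$, put
$$M(g)=\Big(\sum_{h\ne i}g_hd_{ih}\Big)\sum_{h\ne i}\frac{g_h}{d_{ih}}\,a_{ih}a_{ih}^\top .$$
This matrix costs $(\sum_hg_hd_{ih})^2$. By Cauchy–Schwarz, $(\sum_hg_h|v_h-v_i|)^2\le v^\top M(g)v$. Let
$$B_{i,\ell,k}=2M(w)+2\sum_{j\in J}M(w^j).$$
By (5), $\max_{j\in J}(u_i-u_j)^2\le v^\top B_{i,\ell,k}v$. Hence $\mathcal E(u)\le\sum_{i,\ell}v^\top B_{i,\ell,k}v$. None of these matrices depends on $v$. Together with (4), this shows that $\Psi$ is dominated by
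$$A=\frac Dn+\sum_{k\in\{1,2,4,\dots\}}\frac1k\sum_{i,\ell}B_{i,\ell,k},\tag{8}$$
provided that the series converges.

By (6) and (7), the cost of $B_{i,\ell,k}$ is at most
$$2\ell^2\big(256+64|J|e^{-|J|/(98k)}\big).\tag{9}$$
Since $se^{-s}\le2\int_{s/2}^se^{-\theta}d\theta$, the sum of $se^{-s}$ along a geometric sequence of ratio $1/2$ is at most 2. Thus $\sum_k(|J|/k)e^{-|J|/(98k)}\le196$. Moreover, $\sum_k1/k=2$ and $\sum_\ell\ell^2\le4r_i^2/3$. The total cost in (8) is therefore at most
$$\Big[1+\tfrac83\,(512+64\cdot196)\Big]\mathcal E(f)\le C_0\,\mathcal E(f).$$
The terms of (8) are positive semidefinite and $X\succ0$, so the series converges. Lemma 4 completes the proof. □

### C. Proof of the Bound in Theorem 1

Take $P$ from Theorem 4, and scale so that $\|y\|=1$. Given $v$ and $k$, let $u$ attain the minimum in the definition of $\Psi$. Apply (2) to $u$, and use $\|z\|\le2$ and Cauchy–Schwarz:
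$$|v^\top z|\le\sqrt{T\mathcal E(u)/2}+2\|u-v\|\le\Big(\frac{kT}2+\frac{4n}k\Big)^{1/2}\Psi(v)^{1/2}.$$
Let $k$ be the smallest power of two that is at least $\max\{1,\sqrt{n/T}\}$. Then the first hypothesis of Lemma 3 holds with $K=C_0(T+5\sqrt{nT})$.

Similarly, for any edge and any $k$,
$$|v_i-v_j|\le\sqrt{\mathcal E(u)}+\sqrt2\,\|u-v\|\le(k+2n/k)^{1/2}\Psi(v)^{1/2}.$$
Taking $k\in[\sqrt n,2\sqrt n)$ gives the second hypothesis with $\rho=3C_0\sqrt n$. Since $T\ge1$, Lemma 3 yields (1) with $C=11C_0$. □

### D. Computing the Probabilities

We now find a matrix satisfying Theorem 4 with $2C_0$ in place of $C_0$. This completes Theorem 1, with $C=22C_0$. Let $\delta=1/(3n^3)$ and
$$\mathcal X=\{\delta I+Y:\ Y\succeq0,\ \operatorname{Tr}Y=1\}.$$

For $X\in\mathcal X$, all distances between distinct nodes lie in $[\sqrt{2\delta},2]$. The trace of a positive semidefinite matrix is at most $1/\delta$ times its cost. So the matrix $A(X)$ in (8) has polynomially bounded norm, and by (9) its terms with $k>k_0$ have total norm $O(n^2/(\delta k_0))$. The remaining terms are quadratic expressions, with polynomially bounded coefficients, in the probabilities $w_h$ and $w_h^j$. Sampling the shifts therefore estimates $A(X)$ within operator norm $\delta$ in polynomial time, with failure probability $e^{-n}$.

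Start from any $X_1\in\mathcal X$. At step $s$, let $P_s$ send each node to a farthest neighbor under $X_s$. Then $H_s=A(X_s)-C_0L(P_s)$ satisfies $\operatorname{Tr}(H_sX_s)\le0$. Obtain $X_{s+1}$ by projecting $X_s+\nu\tilde H_s$ onto $\mathcal X$, where $\tilde H_s$ is the estimate of $H_s$.

The set $\mathcal X$ has Frobenius diameter at most 2. If all $\|\tilde H_s\|_F\le\beta$, then $m$ steps with $\nu=2/(\beta\sqrt m)$ satisfy the standard regret bound [13]
$$\frac1m\sum_s\operatorname{Tr}\big(\tilde H_s(X-X_s)\big)\le\frac{2\beta}{\sqrt m}\qquad\text{for all }X\in\mathcal X.$$
A polynomial $m$ makes the right side at most $\delta$. Let bars denote averages over $s$. Since $\operatorname{Tr}X\le2$ on $\mathcal X$, we get $\operatorname{Tr}(\bar HX)\le5\delta$ there.

Take $X=\delta I+vv^\top$ with $\|v\|=1$. As $\operatorname{Tr}\bar H\ge-2nC_0$, we obtain $v^\top\bar Hv\le3nC_0\delta=C_0/n^2$. Also, $\bar H\mathbf 1=0$.

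Let $P_0$ send each node to its parent in a rooted spanning tree, with the root idle. For $v\perp\mathbf 1$,
$$\|v\|^2\le n\max_{i,j}(v_i-v_j)^2\le n^2\,v^\top L(P_0)v.$$
Hence $\bar A\preceq2C_0L\big((\bar P+P_0)/2\big)$. Since $\bar A$ dominates $\Psi$, the matrix $(\bar P+P_0)/2$ is as required. □

## IV. Benchmarks of Bounded Load

We use the identity of Guo, Shamai, and Verdú [14] in its integrated form. If a random vector $U$ takes finitely many values and $Z$ is an independent standard Gaussian vector, then the entropy of $U$ in nats is
$$\frac12\int_0^\infty\mathbb E\big\|U-\mathbb E[U\mid\sqrt s\,U+Z]\big\|^2\,ds.\tag{10}$$
Let $\mathcal Q_b$ be the set of nonnegative matrices supported on $E$ with row sums at most 1 and column sums at most $b$.

*Lemma 5:* Some $P\in\mathcal P$ satisfies $L(Q)\preceq2\Lambda(n,b)L(P)$ for all $b\ge1$ and all $Q\in\mathcal Q_b$.

*Proof:* Fix an embedding, and let $\varphi_{i,s}$ be the density of $\sqrt s f_i+Z$. For $p\in\mathbb R_{\ge0}^n$, define $\Gamma(p)$ by
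$$v^\top\Gamma(p)v=\frac12\int_0^\infty\!\!\int_{\mathbb R^n}\min_{c\in\mathbb R}\sum_ip_i\varphi_{i,s}(\omega)(v_i-c)^2\,d\omega\,ds.$$
The minimizing $c$ is linear in $v$, so this is a quadratic form. It has three properties.

1. Its cost is $H(p)=\sum_ip_i\ln(\|p\|_1/p_i)$. When $\|p\|_1=1$, summing over the $n$ coordinate functions $v$ of the embedding gives (10), with $\Pr(U=f_i)=p_i$. The general case follows by homogeneity. The coordinate functions form a basis, so the form is finite.
2. If $\sum_mp^{(m)}\le p$ entrywise, then $\sum_m\Gamma(p^{(m)})\preceq\Gamma(p)$. This holds because a minimum of a sum is at least the sum of the minima.
3. If $p$ is supported on $\{i,j\}$, then $\Gamma(p)=H(p)\,a_{ij}a_{ij}^\top/d_{ij}^2$. Indeed, the form is a multiple of $(v_i-v_j)^2$, and property 1 fixes the multiple.

For $\theta>0$, let $V_\theta=\{i:r_i^2>\theta\}$, and put $A=\int_0^\infty\Gamma(\mathbf 1_{V_\theta})\,d\theta$. Its cost is
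$$\int_0^\infty|V_\theta|\ln|V_\theta|\,d\theta\le\mathcal E(f)\ln n.$$

Given $Q\in\mathcal Q_b$, let $p^{ij}=\frac12Q_{ij}(e_i+e_j/b)$. Then $H(p^{ij})\ge Q_{ij}\ln(1+b)/(2b)$. An edge with $d_{ij}^2>\theta$ has both ends in $V_\theta$, so the sum of $p^{ij}$ over such ordered pairs is at most $\mathbf 1_{V_\theta}$. Properties 2 and 3 give
$$\Gamma(\mathbf 1_{V_\theta})\succeq\frac{\ln(1+b)}{2b}\sum_{d_{ij}^2>\theta}Q_{ij}\frac{a_{ij}a_{ij}^\top}{d_{ij}^2}.$$
Integrating over $\theta$ yields $A\succeq\frac{\ln(1+b)}{2b}L(Q)$. Now apply Lemma 4 with $\alpha=\ln n$ and $\Phi(v)=\sup_{b,Q}\frac{\ln(1+b)}{2b}v^\top L(Q)v$. □

*Proof of Theorem 3 a):* We have $N/T\in\mathcal Q_b$, and $e_ie_j^\top\in\mathcal Q_b$ for every edge. By (2) and Lemma 5, Lemma 3 applies with $K=T\Lambda(n,b)$ and $\rho=2\Lambda(n,b)$. □

*Remark:* The hypotheses of Lemma 3 are monotone in $L(P)$. Average the matrices of Theorems 1 and 3 a) with an optimal solution of the SDP. The result satisfies both bounds with $t$ replaced by $t/3$ on the right, and it has at least one third of the optimal spectral gap. The worst-case guarantee of [1] is thus retained up to a constant factor.

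## V. Lower Bounds

### A. All Data-Independent Schedules

For integers $q\ge2$ and $s,m\ge1$, define $G(q,s,m)$ as follows. Its *core* nodes are the words in $\{1,\dots,q\}^s$. Two words are adjacent if they differ in exactly one position. Each core node also has $m-1$ pendant leaves, with which it forms a *cluster*. The graph has $mq^s$ nodes.

For a position $c$ and a symbol $a$, let $x^{c,a}$ be the indicator of the clusters whose word has $a$ in position $c$.

*Lemma 6:* On $G(q,s,m)$, the following hold.

a) Every schedule of duration $sm/8$ has error at least $1/2$ on some $x^{c,a}$.

b) For each $x^{c,a}$, there is a $Q\in\mathcal P$ such that $\mathcal A_T(Q)$ has load $m+q-2$ and squared error at most $(3/2+m/q)/T$, for all $T>0$.

*Proof:* Each centered vector $y=x^{c,a}-\mathbf 1/q$ satisfies
$$\|y\|^2=mq^{s-1}(1-1/q)\ge mq^{s-1}/2.$$

a) A schedule of duration $t$ makes at most $q^st$ calls between core nodes in expectation. Each core edge is cut by exactly two of the $sq$ indicators, and no leaf edge is cut. So some $x^{c,a}$ has $y^\top L(N)y\le2q^{s-1}t/s$. By (3), its error is at least $1-\sqrt{2t/(sm)}$.

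b) Let each leaf call its core node. Let each core node call the word obtained by changing its position $c$ to $a$, and let it idle if that symbol is already $a$. The load is $(m-1)+(q-1)$.

The edges used form $q^{s-1}$ identical trees with unit weights, and $y$ sums to zero on each tree. It suffices to consider one tree, on which $\|y\|^2=m(q-1)/q$ and $\rho=1$.

On a tree, $y^\top L^+y$ is the sum over edges of the squared total of $y$ on one side of the edge. The leaf edges contribute at most $\|y\|^2$. The core edges contribute $(q-1)(m/q)^2=(m/q)\|y\|^2$. Lemma 2 gives the claim. □

*Proof of Theorem 2:* Put
$$\kappa=\lfloor\epsilon^2T/3\rfloor\ge1,\qquad q=\lfloor\sqrt{n/\kappa}\rfloor\ge2,\qquad m=\kappa q.$$
The graph $G(q,1,m)$ has $\kappa q^2\le n$ nodes. The squared error in Lemma 6 b) is at most $3\kappa/T\le\epsilon^2$. Since $\kappa\ge\epsilon^2T/6$, we have $m\ge\sqrt{n\kappa}/2\ge\epsilon\sqrt{nT}/5$. Apply Lemma 6 a). □

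*Proof of Theorem 3 b):* Put $m=\lfloor(b+1)/2\rfloor$ and $q=m+1$. Then
$$m+q-2\le b,\qquad m\ge b/3,\qquad q\le b+1,\qquad mq\le n.$$
Let $s\ge1$ be the largest integer with $mq^s\le n$. Then $n<q^{s+2}\le q^{3s}$, so $sm\ge\Lambda(n,b)/9$. Apply Lemma 6 to $G(q,s,m)$. □

### B. The Optimal and Natural Algorithms

*Proof of Proposition 1:* Take two copies of a graph on $n/2$ nodes, and join corresponding nodes by *rungs*. Let $y$ equal $+1$ on one copy and $-1$ on the other. One round on the rungs averages it exactly. If $w$ is the sum of the entries of $P$ on rungs, then $y^\top L(P)y=4w$, and (3) gives
$$\operatorname{err}(\mathcal A_t(P),y)\ge1-\sqrt{2wt/n}.\tag{11}$$

For a), take two cycles, and put $\mu=2-2\cos(4\pi/n)\le16\pi^2/n^2$. Test $L(P)$ on the cosine and sine of the angular position, and add the two results. This shows that its spectral gap is at most $\mu(1-w/n)$.

On the other hand, let each node use its rung with probability $\mu/4$ and split the rest equally between its cycle neighbors. The resulting gap is $\mu(1-\mu/4)$. Every optimal $P$ therefore has $w\le n\mu/4$, and (11) proves a).

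For b), take two cliques. All degrees equal $n/2$, so the natural algorithm has $w=2$. Apply (11). □

## VI. Applications

### A. Expander Graphs

Section VI-B of [1] calls a graph an expander if its natural random walk has absolute spectral gap bounded below. It states that the optimal algorithm on any expander has $\epsilon$-averaging time $\Theta(\log\epsilon^{-1})$. Our example shows that this statement needs a further hypothesis, such as regularity.

The graph $G(q,1,q)$ has $n=q^2$ nodes. The nonzero eigenvalues of its natural walk have eigenvectors that are constant on the leaves of each cluster. These eigenvalues solve
$$2\lambda^2-\gamma\lambda-1=0,\qquad\gamma\in\{1,-1/(q-1)\}.$$
The second largest modulus tends to $1/\sqrt2$, so the graphs are expanders in the sense of [1].

Yet the counting in Lemma 6 a) shows that every $L(P)$ has gap at most $2/(q-1)$. By [1, Theorem 3], the optimal absolute averaging time is $\Omega(\sqrt n\log\epsilon^{-1})$ for small $\epsilon$.

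### B. The Internet

Suppose that the edges of $G$ can be oriented with out-degrees at most $m$. This holds in the Preferential Connectivity model, where each new node brings $m$ edges. Let each node use each of its outgoing edges with probability $1/m$.

Then $mL(P)$ is the Laplacian of $G$. Every schedule of duration $T$ satisfies $L(N)\preceq2mTL(P)$, so Lemma 3 gives an additive error of at most $\sqrt{m(T+2)/t}$.

**Implication.** For fixed $m$ and fixed accuracy, knowing the data speeds up pairwise averaging on these networks by at most a constant factor when $T\ge1$. By Theorem 1, the same holds on every connected network once $T\ge n$.

## VII. Conclusion

At fixed accuracy, one time-invariant gossip algorithm matches every schedule of duration $T\ge1$, on every initial vector, in time $O(T+\sqrt{nT})$. For $T$ between a constant and $n$, no data-independent schedule improves this order on all graphs. Against benchmarks of load $b\le\sqrt n$, the worst-case loss is of order $b\log n/\log(1+b)$.

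Two questions remain. We have not determined the best dependence on the accuracy $\eta$. Also, our computation of $P$ is centralized, and it would be useful to carry it out within the network, as [1] does for the SDP.
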